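# Packing and covering intervals when the column capacities are large

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the packing-covering pair of problems on intervals in a grid introduced by Kovaleva and Spieksma, who showed that the two optima are within a factor of 2 for unit weights and for unit capacities. We ask what happens when every column has capacity at least $v$. If the weights differ by a factor of at most $W$, we prove that the worst relative gap between the packing optimum and its LP-relaxation is $\Theta(\sqrt{h\ln(ev/h)}/v)$, where $h=\min\{v,\lceil\log_2(2vW)\rceil\}$. This is $\Theta(\log v/v)$ for unit weights and $\Theta(1/\sqrt v)$ for arbitrary weights. The upper bound comes from a randomized algorithm whose expected running time is polynomial in the input size and $v$. It improves on the loss $O(\sqrt{\log v/v})$ known for $v$ identical machines. We deduce that the worst ratio between the covering optimum and the packing optimum tends to $e/(e-1)$ as $v$ grows.

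**Keywords:** Packing-covering, intervals, integrality gap, approximation algorithms, discrepancy.

**Mathematics Subject Classification.** 90C27, 68W25, 90B35.

## 1. Introduction

Take a grid with $t$ columns and $m$ rows, and $n$ intervals placed on it. Interval $I_i$ lies on row $\mathrm{row}(i)$, contains the columns $l_i,\dots,r_i$ and has weight $w_i$. Column $j$, row $k$ and interval $I_i$ have capacities $v_j$, $u_k$ and $p_i$. All data are nonnegative integers. Kovaleva and Spieksma [12] associate two problems with such an instance.

The **PACKING** problem GEOSP is

$$\text{Maximize}\quad \sum_i w_ix_i \tag{1}$$

$$\text{subject to}\quad \sum_{i:\,\mathrm{row}(i)=k}x_i\le u_k\quad\text{for all }k, \tag{2}$$

$$\sum_{i:\,j\in[l_i,r_i]}x_i\le v_j\quad\text{for all }j, \tag{3}$$

$$x_i\in\{0,1,\dots,p_i\}\quad\text{for all }i. \tag{4}$$

The **COVERING** problem GEOSC asks for nonnegative integral vectors $\mathbf y,\mathbf z,\mathbf s$ that minimize $\mathbf{vy}+\mathbf{uz}+\mathbf{ps}$ subject to

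$$z_{\mathrm{row}(i)}+\sum_{j\in[l_i,r_i]}y_j+s_i\ge w_i\quad\text{for all }i. \tag{5}$$

The two LP-relaxations are dual to each other. Writing $LP$ for their common value, we have $OPT_{\rm pack}\le LP\le OPT_{\rm cover}$.

It is shown in [12] that $OPT_{\rm cover}\le 2\,OPT_{\rm pack}$ when all weights are 1, and also when all capacities are 1. The example showing that 2 is best possible has unit data. How much of this factor survives when the capacities are large, and do the weights then matter?

**Applications.** Let each row be a job with capacity 1, and let its intervals be the periods in which it can be run. Then $v_j$ is the number of machines available at time $j$. If $v_j=v$ for all $j$, GEOSP is the job interval selection problem on $v$ identical machines. Our question then asks how accurate the time-indexed LP is for many machines.

**Previous and related results.** For $v$ identical machines, Bar-Noy *et al.* [6] obtain a fraction $1-(1+1/v)^{-v}$ of the optimum. Im, Li and Moseley [11] improve this to $1-O(\sqrt{\log v/v})$, up to an arbitrarily small constant. They treat jobs with time windows, both with and without weights. This is the closest earlier result, and recent work on throughput maximization still relies on it when there are many machines [3].

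A loss of order $1/\sqrt v$ is familiar from contention resolution for independent requests and a single capacity $v$; see [1], and [2] for reusable resources. In GEOSP the rows create dependencies, and the capacity varies from column to column.

For GEOSC with unit weights and without $s$-variables, the integrality gap is exactly $e/(e-1)$ [13]. A matching hardness result is derived from Unique Games in [9].

We borrow several tools:

- rounding one binary digit at a time, from Lovász, Spencer and Vesztergombi [14];
- balancing groups of consecutive elements in phases, from Bohus [7];
- sub-isotropic random walks and their analysis, from Bansal and Garg [5] and Bansal [4];
- chaining, from Dudley [8].

Our lower bounds use a binary tree in the manner of Hoffman's example in discrepancy theory (see [15]). A binary tree of intervals also appears in [10].

**Our results.** For an integer $v\ge1$ and a real $W\ge1$, a *$(v,W)$-instance* is one in which all $v_j\ge v$, all weights are positive, and $\max_i w_i\le W\min_i w_i$. The other capacities are arbitrary. Put

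$$T=\lceil\log_2(2vW)\rceil,\qquad h=\min\{v,T\},\qquad \varepsilon(v,W)=\frac{\sqrt{h\ln(ev/h)}}{v}.$$

All implicit constants below are absolute. We show that

- for every $(v,W)$-instance, a randomized algorithm finds a packing of expected weight at least $(1-O(\varepsilon(v,W)))\,LP$, in expected time polynomial in the input size and $v$ (see Sect. 2);
- for all $v$ and $W$ there is a $(v,W)$-instance with $OPT_{\rm pack}\le(1-\Omega(\varepsilon(v,W)))\,LP$, even with equal column capacities, unit row capacities and at most two intervals per row (see Sect. 3);
- the supremum of $OPT_{\rm cover}/OPT_{\rm pack}$ over instances with all $v_j\ge v$ tends to $e/(e-1)$ as $v\to\infty$ (see Sect. 4).

The first two results determine the worst relative loss for every $v$ and $W$. For $v\ge2$, three ranges are as follows.

| Weights | Worst value of $1-OPT_{\rm pack}/LP$ |
|---|---|
| unit, or $W\le v^{O(1)}$ | $\Theta(\log v/v)$ |
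| $\log_2 v\le\log_2W\le v^{0.99}$ | $\Theta(\sqrt{\log v\,\log W}/v)$ |
| arbitrary | $\Theta(1/\sqrt v)$ |

The lower bounds concern the LP-relaxation. They are not hardness results.

## 2. An LP-based approximation algorithm for GEOSP

Throughout this section we fix a $(v,W)$-instance and write $\varepsilon=\varepsilon(v,W)$. We discard intervals with $p_i=0$ or $u_{\mathrm{row}(i)}=0$. Each remaining interval is a packing by itself, so $w_i\le LP$. The matrix of (3) has the consecutive ones property and is therefore totally unimodular.

For $a,b\ge1$ let $\varphi(a,b)=\mu\ln(ea/\mu)$, where $\mu=\min\{a,b\}$. Thus $\varepsilon=\sqrt{\varphi(v,T)}/v$. The function $\varphi$ is nondecreasing in both arguments, and $\varphi(ca,cb)=c\,\varphi(a,b)$. Since $T+q\le2^qT$, it follows that

$$\frac1v\le\varepsilon\le\frac1{\sqrt v},\qquad \varepsilon(2^qv,W)\le2^{-q/2}\varepsilon\quad(q=0,1,2,\dots). \tag{6}$$

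### 2.1. Halving a packing

The main step takes an integral vector $\mathbf x$ such that $\mathbf x/2$ is feasible for the LP-relaxation. It returns a packing of weight close to $\mathbf{wx}/2$. Informally, a random walk decides which half of $\mathbf x$ to keep, so that the rows are respected and the columns stay nearly balanced. A totally unimodular program then removes the overload.

Make $x_i$ copies of $I_i$ and call them *items*. Let $C_j$ be the set of items containing column $j$, so that $|C_j|\le2v_j$. Of the copies of $I_i$, declare $2\lfloor x_i/2\rfloor$ to be *fixed*. On each row, split the other items into *couples* of two items, allowing one couple to have a single item. The number $N$ of couples is at most $n$.

Couple $\pi$ has a variable $\chi_\pi\in[-1,1]$. Its first item $a$ has *deviation* $\xi_a=\chi_\pi/2$, and its second item, if any, has deviation $-\chi_\pi/2$. Fixed items have deviation 0. The *value* of item $a$ is $\frac12+\xi_a$, and we write $\xi(S)=\sum_{a\in S}\xi_a$.

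Let $\gamma=1/(2vn)$. A couple is *live* if $|\chi_\pi|<1-\gamma$. An item is a *winner* if its couple is not live and its deviation is positive.

The steps of the walk come from the following result (see also [4], Th. 2.5 of the arXiv version).

**Lemma 2.1** (Bansal and Garg [5])**.** *Let $\mathcal L\subseteq\mathbb R^d$, $d\ge1$, be a subspace of dimension at least $d/2$. There is a positive semidefinite matrix $U$ of trace 1 whose range lies in $\mathcal L$ and which satisfies $U\preceq4\,\mathrm{diag}(U)$.*

Such a matrix is found by semidefinite programming. As in [4], our running times disregard the numerical precision of this computation. The bounds on the integrality gap do not depend on this convention.

**Procedure** $HALVE$.

1. $\chi\leftarrow\mathbf 0$.
2. Perform $T$ *phases*, each as follows.
   - Let $N'$ be the number of live couples. For each of their items $a$, with interval $[l,r]$, create an *event* $+\xi_a$ at position $l$ and an event $-\xi_a$ at position $r+1$. Sort the events by position and cut them into groups of 16, the last group possibly incomplete.
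   - While more than $N'/2$ couples are live, repeat the following. Let $\mathcal L$ be the space of changes to the live variables that preserve the sum of every complete group. Take $U$ from Lemma 2.1. From an orthonormal eigenbasis of $U$, pick a vector $\omega$ with probability equal to its eigenvalue. Add $\gamma\omega$ or $-\gamma\omega$ to $\chi$, with equal probability.
3. Let $b_i=\lfloor x_i/2\rfloor+1$ if a copy of $I_i$ is a winner, and $b_i=\lfloor x_i/2\rfloor$ otherwise.
4. Return an integral vector $\mathbf x'$ of maximum weight subject to (3) and $\mathbf 0\le\mathbf x'\le\mathbf b$.

A phase has at most $N'/4$ complete groups. With $d>N'/2$ live couples we therefore have $\dim\mathcal L\ge d-N'/4\ge d/2$, as Lemma 2.1 requires.

The vector $\chi$ is a martingale that stays in $[-1,1]^N$. Each step raises $\|\chi\|_2^2$ by $\gamma^2$ in expectation, so the expected number of steps is at most $N/\gamma^2$. At the end, at most $2^{-T}N$ couples are live.

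Each couple has at most one winner. On a row with at most $2u_k$ items, the $b_i$ thus sum to at most $u_k$. Also $b_i\le\lceil x_i/2\rceil\le p_i$. Hence $\mathbf x'$ is a packing.

### 2.2. The deviations

From now on, $\xi$ denotes the deviations at the end of the walk. For a random variable $Z$ we use the subgaussian norm $\|Z\|=\inf\{\sigma>0:\mathbb E\exp(Z^2/\sigma^2)\le2\}$. If $\|Z\|\le\sigma$, then $\Pr(|Z|>\sigma\zeta)\le2e^{-\zeta^2}$ for all $\zeta\ge0$. Conversely, this tail bound implies $\|Z\|\le2\sigma$.

**Lemma 2.2.** *Every item has $\mathbb E\xi_a=0$. There is an absolute constant $K_0\ge1$ such that, for every column $j$ and every set $S$ of items,*

$$\|\xi(C_j)\|\le K_0\sqrt T,\qquad\|\xi(S)\|\le K_0\sqrt{|S|}. \tag{7}$$

*Proof.* The first claim holds because $\chi$ is a bounded martingale.

During a phase, $\xi(C_j)$ changes by the same amount as the sum of the events at positions at most $j$. These events consist of complete groups and at most 15 further events. So $\xi(C_j)$ changes by at most 15 per phase. Its values at the ends of the phases form a martingale, and Azuma's inequality gives the first bound in (7).

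For the second bound, write $2\xi(S)=\sum_{\pi\in A}f_\pi\chi_\pi$, where $f_\pi=\pm1$ and $|A|\le|S|$. For $|\lambda|\le1/64$ consider

$$Y=\lambda\sum_{\pi\in A}f_\pi\chi_\pi-32\lambda^2\sum_{\pi\in A}\chi_\pi^2 .$$

A step $\pm\gamma\omega$ changes $Y$ by $\pm\alpha-\beta$, where

$$\alpha=\gamma\sum_{\pi\in A}(\lambda f_\pi-64\lambda^2\chi_\pi)\,\omega_\pi,\qquad\beta=32\lambda^2\gamma^2\sum_{\pi\in A}\omega_\pi^2 .$$

The coefficients in parentheses have absolute value at most $2|\lambda|$, and $|\alpha|,\beta\le1$. Averaged over the sign, $e^Y$ is multiplied by

$$e^{-\beta}\cosh\alpha\le(1-\beta/2)(1+\alpha^2)\le1+\alpha^2-\beta/2 .$$

Now average over $\omega$, setting $U_{\pi\pi}=0$ for couples that are not live. Since $U\preceq4\,\mathrm{diag}(U)$,

$$\mathbb E\alpha^2\le16\lambda^2\gamma^2\sum_{\pi\in A}U_{\pi\pi}=\mathbb E\beta/2 .$$

Thus $e^Y$ is a supermartingale, and $\mathbb E\exp(2\lambda\xi(S))\le\exp(32\lambda^2|S|)$. For $|\lambda|>1/64$ we have $2\lambda\xi(S)\le|\lambda||S|\le64\lambda^2|S|$ with certainty. So $\mathbb E\exp(2\lambda\xi(S))\le\exp(64\lambda^2|S|)$ for all real $\lambda$, which gives the second bound. □

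Order the items by left endpoint, breaking ties arbitrarily. The words *earlier* and *later* refer to this order. A *box* of a set $G$ of items consists of those items of $G$ that lie in a given segment of the order and whose right endpoint is at least a given column.

If $|G|\le M$, a box is described by three numbers in $\{0,\dots,M\}$. Two are cuts in the order by left endpoints, and one is a cut in an order by right endpoints.

**Lemma 2.3.** *There is an absolute constant $K_1$ with the following property. Let $|G|\le M$, let $k\le M$ be a power of two, and let $\mathcal F$ be a nonempty family of boxes of $G$ with $\|\xi(S)\|\le2K_0\sqrt k$ for all $S\in\mathcal F$. Put $\tau_k=K_1\sqrt{k\ln(eM/k)}$. Then*

$$\mathbb E\max_{S\in\mathcal F}(\xi(S)-\tau_k)^+=O(k^{5/2}/M^2).$$

*Proof.* Fix a description of each member of $\mathcal F$. For $d=1,2,4,\dots,k$, put two members in the same $d$-class if their descriptions agree after dividing by $d$ and rounding down. There are at most $(2M/d)^3$ such classes, and two members of one class differ in at most $3d$ items.

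Choose a representative of each class, and let $S_d$ represent the $d$-class of $S$. Then $S_1=S$, the set $S_d$ determines $S_{2d}$, and

$$\xi(S)=\xi(S_k)+\sum_{d<k}\big(\xi(S_d)-\xi(S_{2d})\big).$$

As $S$ varies, the term with index $d\le k$ ranges over at most $(2M/d)^3$ random variables. By (7) and the hypothesis, each has norm at most $\sigma_d=5K_0\sqrt d$.

If $\|Z\|\le\sigma$ and $\zeta\ge1$, integrating the tail gives $\mathbb E(Z-\sigma\zeta)^+\le\sigma e^{-\zeta^2}$. Take $\zeta_d=\sqrt{5\ln(eM/d)}$. The expected excess over $\sigma_d\zeta_d$ of the largest term with index $d$ is then at most

$$(2M/d)^3\,\sigma_d\,(d/eM)^5\le\sigma_d(d/M)^2 .$$

These bounds sum to $O(k^{5/2}/M^2)$. Finally, $\ln(eM/d)\le(1+\ln(k/d))\ln(eM/k)$, so $\sum_d\sigma_d\zeta_d\le\tau_k$ for a suitable $K_1$. □

### 2.3. Restoring the column constraints

We now show that the overload can be removed at a small expected cost to every item. The difficulty is that a long item can meet arbitrarily many columns, so it cannot be charged for all of them.

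At each column we let the $k$ latest items pay for the deviation of the next $k$ items, for $k=1,2,4,\dots$. An item then pays only for boxes of one small set, and Lemma 2.3 applies. The factors constructed below are used only in the analysis.

**Lemma 2.4.** *There are random factors $\kappa_a\in[0,1]$, depending on $\xi$, such that $\mathbb E(1-\kappa_a)=O(\varepsilon)$ for every item $a$, and always*

$$\sum_{a\in C_j}\kappa_a\left(\tfrac12+\xi_a\right)\le v_j\quad\text{for all }j. \tag{8}$$

*Proof.* Fix $q\ge0$, and put $V=2^qv$ and $J=\{j:V\le v_j<2V\}$. We construct factors that satisfy (8) for $j\in J$ and have $\mathbb E(1-\kappa_a)=O(2^{-q/2}\varepsilon)$. The product of these factors over all $q$ then proves the lemma.

Let $M=8V$, and let $H$ be the least power of two that is at least $\min\{4V,\,64K_0^2(T+q)\}$. Then $H\le M$ and $H=O(2^qT)$, so

$$H\ln(eM/H)=\varphi(M,H)=O(2^q\varphi(v,T)). \tag{9}$$

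*The blocks.* For $j\in J$ and an integer $k\ge1$, let $P_k(j)$ consist of the $k$ latest items of $C_j$, or all of them if there are fewer. Put $R_k(j)=C_j\setminus P_k(j)$. For the powers of two $k\le H$ define

$$B_k(j)=P_{2k}(j)\setminus P_k(j)\quad(k<H),\qquad B_H(j)=R_H(j).$$

The sets $P_1(j),B_1(j),B_2(j),B_4(j),\dots,B_H(j)$ partition $C_j$.

If $H\ge4V$, then $R_k(j)$ is empty for all $k\ge H$. Otherwise $H\ge T$, and (7) gives

$$\|\xi(R_k(j))\|\le\|\xi(C_j)\|+\|\xi(P_k(j))\|\le2K_0\sqrt k\quad(k\ge H). \tag{10}$$

In both cases $\|\xi(B_k(j))\|\le2K_0\sqrt k$ for every power of two $k\le H$.

For an item $a$, let $G_a$ be the set of earlier items that share a column of $J$ with $a$. All of them contain the leftmost column of $J$ in $a$, so $|G_a|<4V$. If $j\in J$ and $a\in P_k(j)$, then $R_k(j)$ is a box of $G_a$. So is $B_k(j)$, when it is defined.

*The factors.* For each power of two $k\le H$, with $\tau_k$ as in Lemma 2.3, put

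$$d_{a,k}=\min\Big\{1,\ \frac2k\max_{j\in J:\,a\in P_k(j)}\big(\xi(B_k(j))-\tau_k\big)^+\Big\},$$

an empty maximum being 0. Lemma 2.3 yields

$$\sum_k\mathbb E\,d_{a,k}=O(H^{3/2}/M^2)=O(\sqrt H/V).$$

Call $a$ *bad* if $a\in P_k(j)$ and $\xi(R_k(j))>k/2$ for some $j\in J$ and some integer $k\ge H$. This requires $H<4V$, in which case $H\ge64K_0^2\log_2(2V)$. At most $(M+1)^3$ distinct boxes of $G_a$ occur as such a set $R_k(j)$. Apply (10) to each of them, with the least $k$ for which it occurs. We obtain

$$\Pr(a\text{ is bad})\le2(M+1)^3\exp\big(-H/(16K_0^2)\big)=O(1/V).$$

Let $\delta=1+\sum_k\tau_k=O(\sqrt{H\ln(eM/H)})$, the sum being over the powers of two $k\le H$. Define

$$\kappa'_a=\begin{cases}0&\text{if $a$ is bad,}\\ \prod_k(1-d_{a,k})&\text{otherwise,}\end{cases}\qquad\kappa_a=\frac V{V+\delta}\,\kappa'_a .$$

The estimates above and (9) give $\mathbb E(1-\kappa_a)=O(\sqrt{H\ln(eM/H)}/V)=O(2^{-q/2}\varepsilon)$.

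*Feasibility.* Fix $j\in J$ and drop it from the notation for the sets. Since $v_j\ge V$, it suffices to prove

$$\sum_{a\in C_j}\kappa'_a\left(\tfrac12+\xi_a\right)\le|C_j|/2+\delta. \tag{11}$$

Suppose first that $\xi(R_k)>k/2$ for some integer $k\ge H$, and take the largest such $k$. Then $P_k$ has exactly $k$ items, all of them bad. By maximality, $\xi(R_k)\le\xi(R_{k+1})+\frac12\le k/2+1$. So the left side of (11) is at most $(|C_j|-k)/2+k/2+1$, as required.

Otherwise $\xi(B_H)\le H/2$. We also have $\xi(B_k)\le k/2$ for $k<H$, because $|B_k|\le k$. Hence the number

$$d_k=\frac2k\big(\xi(B_k)-\tau_k\big)^+$$

lies in $[0,1]$, and $d_k\le d_{a,k}$ for all $a\in P_k$.

Start with the set $P_1$. For $k=1,2,4,\dots,H$ in turn, multiply the current values of the items of $P_k$ by $1-d_k$, and then add the items of $B_k$. The final total value is an upper bound on the left side of (11).

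Call the total value minus half the number of items the *excess*. Initially it is at most $\frac12$. Round $k$ changes nothing if $B_k$ is empty. Otherwise $|P_k|=k$, and an excess of at most $\eta$, with $\eta\ge0$, becomes at most

$$(1-d_k)\left(\frac k2+\eta\right)-\frac k2+\xi(B_k)\le\eta-\frac{kd_k}2+\xi(B_k)\le\eta+\tau_k .$$

The final excess is therefore at most $\delta$, which proves (11). □

**Theorem 2.5.** *$HALVE$ returns a packing $\mathbf x'$ with $\mathbb E\,\mathbf{wx}'\ge(1-O(\varepsilon))\,\mathbf{wx}/2$.*

*Proof.* Give the amount $\kappa_a(\frac12+\xi_a)$ to each item that is fixed or is a winner, and give 0 to the others. Summing over the copies of each interval yields a fractional vector between $\mathbf 0$ and $\mathbf b$. By (8) it satisfies (3). By total unimodularity, $\mathbf{wx}'$ is at least its weight.

The weighted sum of the values of all items has expectation $\mathbf{wx}/2$. Our fractional vector falls short of this sum for three reasons.

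- The factors $\kappa_a$ cost $O(\varepsilon)\,\mathbf{wx}$ in expectation, since values are at most 1.
- In a couple that is not live, an item that is not a winner has value at most $\gamma/2$. These items cost at most $\mathbf{wx}/v$.
- The live couples cost at most $2^{-T}N\max_iw_i\le N\min_iw_i/(2v)\le\mathbf{wx}/(2v)$.

As $1/v\le\varepsilon$, the theorem follows. □

### 2.4. The algorithm

Let $\mathcal I_\ell$ denote the given instance with all capacities multiplied by $2^\ell$. It is a $(2^\ell v,W)$-instance.

**Algorithm** $PACK$.

1. Compute an optimal solution $\hat{\mathbf x}$ of the LP-relaxation of GEOSP.
2. $L\leftarrow\lceil\log_2(nv)\rceil$; $\ \mathbf x^L\leftarrow\lfloor2^L\hat{\mathbf x}\rfloor$.
3. For $\ell$ from $L-1$ down to 0, obtain $\mathbf x^\ell$ by applying $HALVE$ to $\mathbf x^{\ell+1}$ in the instance $\mathcal I_\ell$, with $2^\ell v$ in place of $v$.
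4. Return $\mathbf x^0$.

**Theorem 2.6.** *On a $(v,W)$-instance, $PACK$ returns a packing of expected weight at least $(1-O(\varepsilon(v,W)))\,LP$. Its expected running time is polynomial in the input size and $v$.*

*Proof.* By induction, $\mathbf x^\ell$ is a packing for $\mathcal I_\ell$. Put $A_\ell=2^{-\ell}\,\mathbb E\,\mathbf{wx}^\ell$, so that $A_\ell\le LP$. Since $w_i\le LP$ for all $i$,

$$A_L\ge LP-2^{-L}n\,LP\ge(1-1/v)\,LP.$$

Theorem 2.5 and (6) give $A_\ell\ge A_{\ell+1}-O(2^{-\ell/2}\varepsilon)\,LP$. Summing over $\ell$ proves the guarantee.

For the running time, note that $HALVE$ never has to list the fixed items. It works with at most $n$ couples, and $1/\gamma$ is polynomial in $n$ and $v$ in every call. □

**Corollary 2.7.** *Job interval selection on $v\ge2$ identical machines, with the intervals listed explicitly, has a randomized $(1-O(1/\sqrt v))$-approximation algorithm that runs in expected polynomial time. For unit weights the ratio is $1-O(\log v/v)$.*

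*Proof.* We may assume $v\le n$, as otherwise the problem is trivial. Intervals that use each column at most $v$ times can be distributed over $v$ machines. Now apply Theorem 2.6 and (6). □

For jobs with integral time windows, listing all starting times gives the same ratios in expected pseudo-polynomial time.

## 3. Tightness

The first two examples share one grid. Let $g$ be even with $2\le g\le2v$, and take $2^g$ columns of capacity $v$. Halve the set of columns repeatedly, down to single columns.

For each block of at least two columns that arises, including the whole set, create a row whose two intervals are the *halves* of that block. Add $v-g/2$ *base* intervals, each containing all columns and lying on a row of its own. All row and interval capacities are 1. Intervals on the same row will have the same weight.

Each column lies in $g$ halves. So multiplicity $\frac12$ on the halves and 1 on the base intervals is feasible for the LP-relaxation, and it fills every row. Hence $LP$ equals the weight of any *full choice*, that is, any choice of one interval from each row.

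Every packing arises from a full choice by deleting intervals. Its *deficit*, the amount by which it falls short of $LP$, is the weight deleted.

Fix a full choice, and let $X_j$ count the chosen halves containing column $j$. Descending towards a column, we may enter either the chosen half or the other half at each of the $g$ steps. For a uniformly random column, $X_j$ thus has the binomial distribution with parameters $g$ and $\frac12$. At least $X_j-g/2$ intervals containing column $j$ must be deleted.

**Example 1.** Let all weights be 1, and let $g$ be the largest even integer with $2^g\le4v$. Then $\max\{2,\log_2v\}\le g\le2v$, and $LP\le v+2^g\le5v$. Some column has $X_j=g$, so the deficit is at least $g/2$. Therefore

$$1-\frac{OPT_{\rm pack}}{LP}\ge\frac g{10v}=\Omega\Big(\frac{\ln(ev)}v\Big). \tag{12}$$

**Example 2.** Suppose that $16\ln(ev)\le g\le v$. Give each half a weight of $v$ times its length, and each base interval the weight $g2^g$. All weights lie between $v$ and $v2^g$, so this is a $(v,2^g)$-instance. Moreover,

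$$LP=2^g\big(vg/2+g(v-g/2)\big)\le\tfrac32\,vg2^g .$$

Let $X$ be binomial with parameters $g$ and $\frac12$. If $a$ base intervals are deleted, the deficit is at least

$$2^g\big(ga+v\,\mathbb E(X-g/2-a)^+\big). \tag{13}$$

Put $d=\lfloor\frac14\sqrt{g\ln(ev/g)}\rfloor$. Our assumption on $g$ gives $1\le d\le g/16$ and $d\ge\frac18\sqrt{\varphi(v,g)}$. For $0\le i\le g/8$,

$$\Pr(X=g/2+i)=\Pr(X=g/2)\prod_{\nu=1}^i\Big(1-\frac{2\nu-1}{g/2+\nu}\Big)\ge\frac{e^{-4i^2/g}}{\sqrt{2g}} .$$

Here we used $\Pr(X=g/2)\ge1/\sqrt{2g}$, and $1-\zeta\ge e^{-2\zeta}$ for $0\le\zeta\le\frac12$. Summing over the $d+1\ge\sqrt g/4$ values $i=d,\dots,2d$ gives

$$\Pr(X\ge g/2+d)\ge\frac{e^{-16d^2/g}}{4\sqrt2}\ge\frac g{16v}.$$

If $a\ge d/2$, then (13) is at least $2^ggd/2$. If $a<d/2$, it is at least $2^ggd/32$. In both cases,

$$1-\frac{OPT_{\rm pack}}{LP}\ge\frac d{48v}=\Omega\Big(\frac{\sqrt{\varphi(v,g)}}v\Big). \tag{14}$$

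**Theorem 3.1.** *For all $v\ge1$ and $W\ge1$, the supremum of $1-OPT_{\rm pack}/LP$ over $(v,W)$-instances with $LP>0$ is $\Theta(\varepsilon(v,W))$. The lower bound holds even if all $v_j=v$, all row and interval capacities are 1, and each row carries at most two intervals.*

*Proof.* The upper bound is Theorem 2.6. For the lower bound, let $g$ be the largest even integer not exceeding $\min\{v,\log_2W\}$. Then $h=\min\{v,T\}\le g+4+\log_2v$.

If $g<16\ln(ev)$, then $h=O(\ln(ev))$. So $\varepsilon(v,W)=O(\ln(ev)/v)$, and (12) applies.

Otherwise $h\le2g$, so $\varphi(v,T)=\varphi(v,h)\le2\varphi(v,g)$. Example 2 with this $g$ is a $(v,W)$-instance, and (14) applies. □

The last example explains why the hypothesis concerns the columns. Large row and interval capacities alone do not close the gap.

**Example 3.** Take $t\ge u$ columns of capacity 1, and give all rows and intervals capacity $u$. One row carries an interval of weight $u$ containing all columns. A second row carries the $t$ single-column intervals, each of weight 1. Then $OPT_{\rm pack}=u$. The multiplicities $1-u/t$ for the long interval and $u/t$ for the short ones show that $LP\ge u(2-u/t)$, which tends to $2u$ as $t$ grows.

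## 4. A min-max result for large column capacities

To compare the two integral optima we also need the integrality gap of GEOSC. The threshold rounding of Kovaleva and Spieksma [13] carries over to arbitrary weights and to the $s$-variables. The adaptation is short, and we include it for completeness.

**Lemma 4.1.** *For every instance, $OPT_{\rm cover}\le\frac e{e-1}\,LP$.*

*Proof.* Let $(\mathbf y,\mathbf z,\mathbf s)$ be an optimal fractional cover, and put $c=1-1/e$. Choose $\theta$ uniformly from $(0,c)$, and let $\rho(a)=\lceil a-\theta\rceil$. Define

$$z'_k=\rho(z_k),\qquad s'_i=\rho(z_{\mathrm{row}(i)}+s_i)-\rho(z_{\mathrm{row}(i)}).$$

These are nonnegative integers. For $a\le b$, the mean of $\rho(b)-\rho(a)$ over all $\theta\in(0,1)$ is $b-a$. Under our choice of $\theta$, its expectation is therefore at most $(b-a)/c$. As $\rho(0)=0$, we get $\mathbb Ez'_k\le z_k/c$ and $\mathbb Es'_i\le s_i/c$.

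The remaining demand of $I_i$ is the integer $D_i=w_i-\rho(z_{\mathrm{row}(i)}+s_i)$. If $D_i\ge1$, then (5) gives

$$\sum_{j\in[l_i,r_i]}y_j\ge D_i-\theta\ge(1-\theta)D_i .$$

So $\mathbf y/(1-\theta)$ meets all remaining demands. By total unimodularity, so does an integral vector $\mathbf y'$ with $\mathbf{vy}'\le\mathbf{vy}/(1-\theta)$. Since $\mathbb E[1/(1-\theta)]=1/c$, the cover $(\mathbf y',\mathbf z',\mathbf s')$ has expected cost at most $LP/c$. □

**Theorem 4.2** (Min-max *result for large column capacities*)**.** *Let $\Gamma(v)$ be the supremum of $OPT_{\rm cover}/OPT_{\rm pack}$ over all instances with $OPT_{\rm pack}>0$ and all $v_j\ge v$. Then, as $v\to\infty$,*

$$\frac e{e-1}\le\Gamma(v)\le\frac e{e-1}+O\Big(\frac1{\sqrt v}\Big).$$

*For unit weights the same holds with $O(\log v/v)$ in place of $O(1/\sqrt v)$.*

*Proof.* Intervals of weight 0 affect neither optimum and can be removed. The upper bounds then follow from Lemma 4.1, Theorem 2.6 and (6).

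For the lower bound we use the instances of [13] (see also [9], Th. 19). They have unit weights, unit row and column capacities and no $s$-variables, and their ratio $OPT_{\rm cover}/LP$ approaches $e/(e-1)$. Introducing $s$-variables with $p_i=1$ changes neither value, because any amount of $s_i$ can be moved to $z_{\mathrm{row}(i)}$ at the same cost.

Now multiply all capacities by $v$. This multiplies both $OPT_{\rm cover}$ and $LP$ by $v$, and we still have $OPT_{\rm pack}\le LP$. □

The error terms in Theorem 4.2 are those of the packing side, where they are tight by Theorem 3.1. We do not know whether they are also tight for $\Gamma(v)$, since that would require both integrality gaps to be nearly extremal on one instance.
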